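# On Chaos and Universality in a Co-evolving Opinion-Leadership Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about groups in which influence is earned through discussion is whether their hierarchy ever settles. We study it in the opinion-leadership model of Alutto, Zino, Johansson and Fontan, a Friedkin–Johnsen system whose stubbornness coefficients evolve with the opinions. We prove that every smooth flow on a closed manifold, multiplied by a linear flow on a torus, occurs in this model on a locally attracting manifold, up to a rescaling of time and an arbitrarily small $C^1$ error. If the ratio of leadership growth to disagreement sensitivity is small enough and the population is large enough, depending on the prescribed behavior and error, this happens on the complete graph with equal weights. The initial opinions then encode the dynamics, and one agent's leadership follows any prescribed smooth observable with values in $(0,1)$. For arbitrary rates, it happens on a suitable directed network, with any number of designated agents following observables that lie above an explicit level. Both constructions use small initial opinions of both signs and survive perturbations of the weights and initial data. In particular, leadership can be chaotic on an open set of initial conditions.

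## 1. Introduction

Informal leaders acquire their standing through the discussions that they go on to shape. Conviction attracts a following, while distance from one's peers erodes it, and every change of standing moves the opinions against which the others are judged. It is not evident that such a feedback must end in a lasting hierarchy.

Classical opinion dynamics suggests that it should. Opinions settle under mild assumptions in the models of DeGroot (1974), Taylor (1968) and Friedkin and Johnsen (1990), and so does social power under reflected appraisal (Jia et al., 2015). Alutto et al. (2026a) turned the stubbornness in Taylor's model into a leadership variable, which grows with opinion strength at rate $\alpha$ and decays with disagreement at rate $\beta$. They gave sufficient conditions for convergence and described them as conservative. For a replicator variant, Alutto et al. (2026b) identified agents who must become leaders or followers. To our knowledge, no non-convergent solution of the original model has been published. Persistent motion is known in models whose interaction graph changes with the opinions (Chazelle, 2015; Hegarty et al., 2026; Luo, 2026). Here the graph is fixed, its weights are nonnegative, and all agents obey the same law.

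We ask which long-run behaviors this law permits. Our formulation comes from the theory of realization of vector fields (Smale, 1976; Poláčik, 1991). Among results for networks, the closest are those of Vakulenko and Radulescu (2012), who realize arbitrary dynamics by tuning signed weights, and Nijholt et al. (2023), who produce chaos on center manifolds by designing a diffusive coupling. The opinion-leadership model has another source of flexibility. An agent's initial opinion remains a parameter of its equations, and it fixes both the speed of its leadership response and the sign with which that response acts on the group. This is enough even when there are no weights to choose.

We obtain three results. In the first two, a flow is *realized* approximately, on a locally attracting manifold, together with auxiliary rotating phases (Definition 1).

First, every smooth flow on a closed manifold is realized on the complete graph with equal weights, by a choice of initial opinions (Theorem 9). One agent's leadership follows a prescribed observable of the flow. This requires $\alpha/\beta$ small and the population large, depending on the flow, the observable and the accuracy.

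Second, for all $\alpha,\beta>0$, every such flow is realized on some directed network with positive weights (Theorem 10). Any number of agents follow prescribed observables, provided these exceed an explicit level.

Third, in both settings leadership can be chaotic on an open set of initial conditions. Moreover, one population can eventually follow any succession of its designated leaders, depending only on the initial leadership (Corollary 11). Thus no condition on $\alpha$ and $\beta$ alone guarantees convergence, and neither does perfect mixing.

Section 2 recalls the model and defines realization, and Section 3 illustrates the definition. Section 4 studies resonant feedback loops. Section 5 treats the two time-scale regimes, Section 6 proves the main theorems, and Section 7 discusses what remains open.

## 2. Model Description

### 2.1 Notation

We write $\mathbf 1$ for the vector of ones, $\mathrm i$ for the imaginary unit, and $Y=\operatorname{diag}(y)$. Smooth means $C^\infty$. A closed manifold is compact, connected and without boundary.

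Let $W\in\mathbb R_+^{n\times n}$ be row-stochastic and let $\alpha,\beta,\tau>0$. The opinions $x_i$ and leadership levels $y_i$ evolve in $\Delta=[-1,1]^n\times[0,1]^n$ according to

$$
\begin{cases}
\dot x_i=-(1-y_i)(x_i-m_i)-y_i(x_i-u_i),\\
\tau\dot y_i=\alpha(1-y_i)x_i^2-\beta y_i(x_i-m_i)^2,
\end{cases}
\qquad m=Wx,\quad u=x(0). \tag{1}
$$

The basic model has $\tau=1$. When discussing invariant sets, we regard $u$ as a fixed parameter. Put

$$
\rho=\frac{\alpha}{\beta},\qquad y_\rho=\frac{\rho^{1/3}}{1+\rho^{1/3}} .
$$

The level $y_\rho$ is the equilibrium leadership of an initially neutral agent ($u_i=0$) facing any constant $m_i\ne0$.

### 2.2 Attracting manifolds

A closed invariant $C^1$ submanifold $S$ is *normally attracting* if there are rates $0<r_\parallel<r_\perp$ such that the linearized flow has norm $O(e^{r_\parallel|t|})$ on $TS$ for all $t$, and norm $O(e^{-r_\perp t})$ on the quotient by $TS$ for $t\ge0$. The same definition applies to diffeomorphisms. We use the following standard facts (Fenichel, 1971, 1979; Hirsch et al., 1977).

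**(N1)** The basin of $S$ is open. There is a continuous retraction $\Theta$ of the basin onto $S$ such that the orbits of $p$ and $\Theta(p)$ approach each other exponentially.

**(N2)** There is a neighborhood $\mathcal N$ of $S$ such that every sufficiently $C^1$-close system has a normally attracting manifold, $C^1$-close to $S$ and with nearly the same rates, which attracts $\mathcal N$ and contains every invariant subset of $\mathcal N$.

**(N3)** Consider $\dot p=f(p,q,\kappa)$, $\kappa^j\dot q=g(p,q,\kappa)$, with $f,g$ smooth and $j$ a positive integer. Suppose that $g(p,q^*(p),0)=0$, with $q^*$ smooth and $\partial_qg$ Hurwitz there. If $\dot p=f(p,q^*(p),0)$ has a normally attracting manifold $S$, then so does the full system for small $\kappa>0$. This manifold converges in $C^1$ to the graph of $q^*$ over $S$ and attracts a neighborhood independent of $\kappa$.

**(N4)** Suppose that $S$ is normally attracting within a locally invariant submanifold. If, along $S$, the directions transverse to that submanifold contract at a rate larger than $r_\parallel$, then $S$ is normally attracting in the whole space. This holds because the linearized flow is block triangular.

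### 2.3 Realization of a target

A *target* $(\mathcal M,F,\phi)$ consists of a closed Riemannian manifold, a smooth vector field on it, and a smooth observable $\phi:\mathcal M\to(0,1)^k$.

**Definition 1.** A pair $(W,u)$ with $u\in(-1,1)^n$ *realizes the target with accuracy* $\eta$ if (1) has a normally attracting manifold $S\subset\Delta$ with the following properties. There is a smooth map $(\xi,\theta)$, defined near $S$, that restricts to a $C^1$ diffeomorphism $S\to\mathcal M\times\mathbb T$, where $\mathbb T$ is some flat torus, and:

* **(R1)** On $S$, for a constant $\mu>0$ and a constant vector $\varpi$,
$$(\dot\xi,\dot\theta)=\mu\big[(F(\xi),\varpi)+R(\xi,\theta)\big],\qquad \|R\|_{C^1}<\eta .$$
* **(R2)** On $S$, $|y_i-\phi_i(\xi)|<\eta$ for the *designated agents* $i=1,\dots,k$.
* **(R3)** For each $(x^\circ,y^\circ)\in S$, the solution starting at $(u,y^\circ)$ converges exponentially to a trajectory on $S$. Every trajectory on $S$ arises in this way.

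The realization is *robust* if these properties persist, on the continuation of $S$, under all small changes of $u$ and of the row-stochastic matrix $W$.

Property (R3) is needed because only solutions with $x(0)=u$ belong to the model. For a robust realization, (N2) and continuous dependence show that an open set of initial conditions $(x(0),y(0))\in\Delta$ is attracted to the corresponding manifolds.

We also use (R1) and (R2) for auxiliary systems. Being strict inequalities, they are preserved by (N2). They are preserved by (N3) when $\xi,\theta$ and the designated $y_i$ depend only on the slow variables.

## 3. Illustrative Examples

Two targets show what realization means for a social group.

### 3.1 Rotating leadership

Let $F$ be the uniform rotation of a circle, and let each $\phi_i$ be high on its own arc and low away from it. In an accurate realization the designated agents rise and fall in turn forever, although the network and all parameters stay constant.

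### 3.2 Arbitrary successions

**Proposition 2.** Fix $k\ge1$ and $0\le\underline y<y_-<y_+<1$. There are a target with observable in $(\underline y,1)^k$ and an $\eta>0$ such that every realization with accuracy $\eta$ has the following properties.

(i) $S$ contains no equilibrium, and every trajectory on $S$ has a positive upper Lyapunov exponent.

(ii) For every sequence $(i_l)_{l\ge0}$ in $\{0,\dots,k\}$ there are a solution with $x(0)=u$ and consecutive time intervals, of lengths between $1/(2\mu)$ and $2/\mu$, such that the following holds for all large $l$. During interval $l$, the leadership of agent $i_l$ exceeds $y_+$ at some time if $i_l\neq0$, and all other designated agents stay below $y_-$.

*Proof.* Choose disjoint closed discs $\mathcal D_0,\dots,\mathcal D_k$ in the two-torus. By the specification property, a high power $\mathsf A$ of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has, for every sequence $(i_l)$, an orbit with $\mathsf A^lp\in\mathcal D_{i_l}$ (Katok and Hasselblatt, 1995). Let $F$ be the suspension of $\mathsf A$ with unit return time. Choose $\phi_i>y_+$ on $\mathcal D_i\times\{0\}$ and $\phi_i<y_-$ on $\mathcal D_j\times[-\frac12,\frac12]$ for $j\ne i$.

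(i) The field $F$ has no zeros, so for small $\eta$ there is no equilibrium on $S$. In a suitable frame, the variational equation of $(F,\varpi)$ has matrix $\operatorname{diag}(\lambda,-\lambda,0,\dots,0)$ with $\lambda>0$. The remainder changes this matrix by $O(\eta)$, with a constant independent of $\mathbb T$. Hence the cone of vectors whose first component dominates the norm of the others is invariant and uniformly expanded.

(ii) Orbits of the return map to height zero project to $O(\eta)$-pseudo-orbits of $\mathsf A$. The shadowing lemma gives a continuous semiconjugacy from the return map to $\mathsf A$. It is $O(\eta)$-close to the projection, hence onto by degree. Take the trajectory through a preimage of $p$, and cut it at its crossings of height $\frac12$. Its $l$-th piece projects $O(\eta)$-close to the orbit segment through $\mathsf A^lp$. Now apply (R2) and (R3). ∎

## 4. Resonances and Stability Analysis

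We first realize arbitrary flows in quadratic equations for resonant amplitudes, and then recover those equations from a scalar feedback loop.

Given rationally independent positive numbers $e_1,\dots,e_p,f_1,\dots,f_{p'}$, let

$$
\Omega=\{e_i,\ f_l,\ 2f_l,\ e_i+f_l\ :\ i\le p,\ l\le p'\}.
$$

With the convention $a_{-\omega}=\bar a_\omega$, consider

$$
\dot a_\omega=\sigma_\omega a_\omega+g_\omega\sum_{\omega'+\omega''=\omega}a_{\omega'}a_{\omega''},\qquad \omega\in\Omega, \tag{2}
$$

where the sum runs over ordered pairs in $\pm\Omega$. Up to rearrangement, the only relations that occur are those defining $2f_l$ and $e_i+f_l$.

A torus $\mathbb T$ acts by rotating the $a_{e_i}$ and $a_{f_l}$ through independent angles, and the other amplitudes through the corresponding sums. This action is a symmetry of (2), even if each monomial has its own coefficient. It contains the rotations $a_\omega\mapsto e^{\mathrm i\omega t}a_\omega$.

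**Lemma 3.** Let $F$ be a smooth vector field on a closed manifold $\mathcal M$, let $\psi_1,\dots,\psi_k$ be smooth positive functions on $\mathcal M$, and let $\eta>0$. There is a system (2), with all $g_\omega\ne0$ and all $g_{f_l}$ real, that has a $\mathbb T$-invariant normally attracting manifold $S_0$ such that:

(i) (R1) holds with $\mu=1$ and $\varpi=0$, where $\xi$ is $\mathbb T$-invariant and $\theta=(\arg a_{e_i},\arg a_{f_l})$;

(ii) on $S_0$, $\big|2|a_{e_i}|^2-\psi_i(\xi)\big|<\eta$ for $i\le k$, and the sum of $2|a_\omega|^2$ over the remaining $\omega\in\Omega$ is less than $\eta$.

These conclusions survive small changes of the coefficients of the individual monomials.

The proof assembles quadratic interactions into a circuit, in the spirit of Tao (2016). The circuit imitates a fast hidden layer, as in Vakulenko and Radulescu (2012).

*Proof. Step 1: a nonlinear element.* For a parameter $\ell=r+\mathrm i\chi$, consider the following system in $B>0$ and $C\in\mathbb C$:

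$$
\dot B=2B\operatorname{Re}(\ell-C),\qquad \dot C=B-C-2\mathrm iC\operatorname{Im}(\ell-C). \tag{3}
$$

It has the equilibrium

$$
C=r-\frac{2\mathrm ir\chi}{1-2r},\qquad B=\Psi(r):=r+\frac{4\chi^2r}{(1-2r)^2}.
$$

At $\ell=\frac14$, the Jacobian in $(B,\operatorname{Re}C,\operatorname{Im}C)$ is $\left(\begin{smallmatrix}0&-1/2\\1&-1\end{smallmatrix}\right)\oplus(-\frac12)$, which is Hurwitz. Fix a small $\chi\ne0$ for which it remains Hurwitz when $r$ is near $\frac14$.

The function $\Psi$ and all its derivatives are positive at $\frac14$. Differentiating $I\mapsto\Psi(\frac14-P\cdot I)$ with respect to $P\in\mathbb R^p$ at $P=0$ therefore produces every monomial in $I$. Hence these functions, with $P$ in any small ball about zero, span a dense subspace of $C^1$ on any given compact box. This is the argument of Leshno et al. (1993).

*Step 2: approximation of the target.* Embed $\mathcal M$ in a positive orthant by $I=(\psi_1/2,\dots,\psi_k/2,\iota)$, where $\iota$ is an embedding with very small positive coordinates. Let $\xi$ be the projection of a tubular neighborhood onto $\mathcal M$. Extend $F$, adding a strong contraction along the fibers, so that $\mathcal M$ is normally attracting. By Step 1, the extension is approximated arbitrarily well in $C^1$ by

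$$
\dot I_i=I_i\sum_{l=1}^{p'}Q_{il}\,\Psi\Big(\tfrac14-\sum_jP_{jl}I_j\Big), \tag{4}
$$

with real $Q_{il}$ and small real $P_{jl}\ne0$. By (N2), system (4) has a nearby normally attracting manifold on which $\dot\xi$ is $C^1$-close to $F(\xi)$.

*Step 3: the circuit.* Write $a_i,b_l,c_l,d_{il}$ for the amplitudes of $e_i,f_l,2f_l,e_i+f_l$. With $X_{il}=P_{il}+\mathrm iQ_{il}/(2K_1)$, take

$$
\begin{aligned}
\dot a_i&=-\mathrm iK_1\sum_l d_{il}\bar b_l, &
\dot b_l&=K_2\Big((\tfrac14+\mathrm i\chi)b_l-c_l\bar b_l-\sum_id_{il}\bar a_i\Big),\\
\dot c_l&=K_2(b_l^2-c_l), &
\dot d_{il}&=K_3(X_{il}a_ib_l-d_{il}).
\end{aligned}
$$

This has the required form (2). Where all $a_i,b_l$ are nonzero, use as coordinates $\theta$ and the invariants

$$
I_i=|a_i|^2,\quad B_l=|b_l|^2,\quad C_l=c_l\bar b_l/b_l,\quad Z_{il}=d_{il}/(a_ib_l).
$$

With $\ell_l=\frac14+\mathrm i\chi-\sum_iZ_{il}I_i$, we have

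$$
\frac{\dot a_i}{a_i}=-\mathrm iK_1\sum_lZ_{il}B_l,\qquad
\frac{\dot b_l}{b_l}=K_2(\ell_l-C_l),\qquad
\dot Z_{il}=K_3(X_{il}-Z_{il})-Z_{il}\Big(\frac{\dot a_i}{a_i}+\frac{\dot b_l}{b_l}\Big).
$$

The pair $(B_l,C_l)$ obeys (3) at speed $K_2$ with $\ell=\ell_l$. Thus the invariants form a closed system.

As $K_3\to\infty$, its slow limit has $Z=X$ and $\dot I_i=I_i\sum_lQ_{il}B_l$. As $K_2\to\infty$, the pair $(B_l,C_l)$ is replaced by the stable equilibrium of (3). As $K_1\to\infty$, the resulting field for $I$ converges in $C^1$ to (4). Choose first $K_1$, then $K_2$, then $K_3$ large. By (N2) and two applications of (N3), the invariants have a normally attracting copy of $\mathcal M$ on which $\dot\xi$ is as close to $F$ as desired.

Let $S_0$ be its product with $\mathbb T$. Since $\dot\theta$ depends only on the invariants, $S_0$ is normally attracting with the same rates. On $S_0$, $\dot\theta$ is a function of $\xi$ alone. Scale the flat metric on $\mathbb T$ so that this function has small $C^1$ norm, and keep that metric fixed from now on. This proves (i).

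Replacing $(b,c,d)$ by $(\vartheta b,\vartheta c,\vartheta^2d)$, with $\vartheta>0$ small, preserves the form (2) and the conditions on $g_\omega$, and gives (ii). The last assertion follows from (N2): the perturbed manifold is locally maximal and hence $\mathbb T$-invariant. ∎

Now consider a smooth system with scalar input $w$ and scalar output $\hat w$,

$$
\dot z=\mathsf f(z,w),\qquad \hat w=\mathsf h(z,w),
$$

depending smoothly on parameters $(\gamma,\varepsilon)$ near $(\gamma^*,0)$. At $(\gamma^*,0)$, suppose it has an equilibrium with $w=\hat w=0$ and $\partial_z\mathsf f$ Hurwitz. Its steady response to a small input $w=\sum a_se^{st}$ with imaginary exponents is

$$
\hat w=\sum_sH(s)a_se^{st}+\sum_{s',s''}H_2(s',s'')a_{s'}a_{s''}e^{(s'+s'')t}+O(|a|^3),
$$

where $H$ is the transfer function and $H_2$ is the symmetric quadratic kernel. Put $D=1-H$, assume $D(\infty)\ne0$, and close the loop by $w=\hat w$. The characteristic polynomial of the closed loop is proportional to $D(s)\det(sI-\partial_z\mathsf f)$.

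**Proposition 4.** Suppose that, at $(\gamma^*,0)$:

* **(L1)** the zeros of $D$ in $\operatorname{Re}s\ge0$ are exactly $\pm\mathrm i\omega$, $\omega\in\Omega$, and they are simple;
* **(L2)** the conclusions of Lemma 3 hold for (2) when the monomial $a_{\omega'}a_{\omega''}$ has coefficient $H_2(\mathrm i\omega',\mathrm i\omega'')/D'(\mathrm i\omega)$;
* **(L3)** the map from $\gamma$ to the closed-loop eigenvalues near $(\mathrm i\omega)_{\omega\in\Omega}$ is a submersion to $\mathbb C^\Omega$.

Put $\delta=\varepsilon^9$. Then there is a smooth curve $\gamma(\varepsilon)$ with $\gamma(0)=\gamma^*$ such that, for small $\varepsilon>0$, the closed loop has a normally attracting manifold $S_\varepsilon$ satisfying (R1), with $r_\parallel=O(\delta)$. Smooth functions $a_\omega(z)$ map $S_\varepsilon$ to a manifold converging to $S_0$, and on $S_\varepsilon$

$$
\dot a_\omega=\mathrm i\omega a_\omega+O(\delta),\qquad
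z=z^*(\varepsilon)+\delta\Big(\sum_{\omega\in\pm\Omega}a_\omega\mathsf v_\omega+O(\varepsilon)\Big). \tag{5}
$$

Here $z^*(\varepsilon)$ is the continued equilibrium, and $\mathsf v_\omega e^{\mathrm i\omega t}$ is the linear response of the state to $w=e^{\mathrm i\omega t}$.

*Proof.* The equilibrium continues smoothly because $D(0)\ne0$. By (L3), we can choose $\gamma(\varepsilon)$ so that the critical eigenvalues are $\mathrm i\omega+\delta\sigma_\omega$. The remaining eigenvalues stay in the open left half-plane. Take a $C^4$ center manifold with parameter $\varepsilon$ (Carr, 1981), with spectral coordinates normalized by the $\mathsf v_\omega$ at $\varepsilon=0$.

At $\varepsilon=0$, a quadratic change of coordinates gives $\dot a_\omega=\mathrm i\omega a_\omega+N_\omega(a)+O(|a|^3)$, where $N_\omega$ contains only resonant quadratic monomials. To find $N_\omega$, expand a solution in its initial value $a$:

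$$
a_\omega(t)=e^{\mathrm i\omega t}\big(a_\omega+tN_\omega(a)\big)+O(|a|^3).
$$

The second-order part of $w(t)$ at frequency $\omega$ is therefore $(q+tN_\omega)e^{\mathrm i\omega t}$ for some $q$. The first- and second-order parts of $z(t)$ are exponential polynomials with imaginary exponents. Since $\partial_z\mathsf f$ is Hurwitz, the open-loop variational equations determine such solutions uniquely from the input. The corresponding part of $\hat w$ is thus

$$
\Big[H(\mathrm i\omega)(q+tN_\omega)+H'(\mathrm i\omega)N_\omega+\sum_{\omega'+\omega''=\omega}H_2(\mathrm i\omega',\mathrm i\omega'')a_{\omega'}a_{\omega''}\Big]e^{\mathrm i\omega t}.
$$

Since $w=\hat w$ and $H(\mathrm i\omega)=1$, the coefficients of $N_\omega$ are those in (L2).

Let $T$ be the vector field in (L2). For $\varepsilon>0$, use the same quadratic change and divide the coordinates by $\delta$. Then

$$
\dot a_\omega=\mathrm i\omega a_\omega+\delta\big(T_\omega(a)+O(\varepsilon)\big), \tag{6}
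$$

with the error measured in $C^1$ on bounded sets. Because $T$ commutes with the rotations, the time-$1/\delta$ map of (6) is an $O(\varepsilon)$ perturbation of the time-one map of $T$, followed by a rotation in $\mathbb T$.

The compositions of the time-one map with elements of $\mathbb T$ form a compact family, and $S_0$ is normally attracting for each of them. So (N2) applies uniformly and gives $S_\varepsilon$, converging to $S_0$ in $C^1$, with rates of order $\delta$ in the original time. Its image under a short flow time is again invariant under the map, so local maximality makes $S_\varepsilon$ invariant under the flow. Directions transverse to the center manifold contract at a rate of order one, so (N4) applies.

Finally, the rotation term in (6) contributes zero to $\dot\xi$ and a constant to $\dot\theta$. This gives (R1) with $\mu=\delta$, and (5) follows from the construction. ∎

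The next lemma supplies transfer functions satisfying (L1) that use only real relaxation rates.

**Lemma 5.** For any nonzero complex numbers $(\zeta_\omega)_{\omega\in\Omega}$ there are $J\ge2|\Omega|+1$, distinct $\lambda_j>0$ and nonzero real $\gamma_j^*$ such that

$$
D(s)=1-\frac23\sum_{j=1}^J\gamma_j^*\frac{\lambda_j}{s+\lambda_j} \tag{7}
$$

satisfies (L1), $D(0)=\frac13$, and $D'(\mathrm i\omega)=\zeta_\omega$ for all $\omega\in\Omega$.

*Proof.* Put $\Pi(s)=\prod_{\omega\in\Omega}\frac{s^2+\omega^2}{(s+1)^2}$. By interpolating logarithms, choose a real polynomial $Q$ with $Q(0)=0$ such that $D_0(s)=\Pi(s)e^{Q(1/(s+1))}$ has $D_0(0)=\frac13$ and $D_0'(\mathrm i\omega)=\zeta_\omega$. Then $D_0$ satisfies (L1) and tends to $1$ at infinity.

The function $D_0-1$ is entire in $1/(s+1)$ and has no constant term. On $\operatorname{Re}s\ge-\frac12$, it is therefore a uniform limit of real combinations of $(s+1)^{-l}$, $l\ge1$. Taking finite differences in $\lambda$, it is also a uniform limit of real combinations of $1/(s+\lambda)$, $\lambda\ge1$.

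To each approximation of $D_0$, add $2|\Omega|+1$ very small nonzero terms with poles used nowhere else. Then restore the value at $0$, and the values and derivatives at $\pm\mathrm i\omega$, using $4|\Omega|+1$ fixed fractions. This is possible by Hermite interpolation, and the correction tends to zero.

In the closed right half-plane, $|D_0|$ is bounded below outside small discs around its zeros. Rouché's theorem then shows that a close approximation has no additional zeros there. Discarding terms with zero coefficient gives (7). ∎

## 5. Time-scale Separation

If $(x,y)$ solves (1) with data $(u,\tau)$, then $(\varsigma x,y)$ solves it with data $(\varsigma u,\varsigma^2\tau)$. Slow leadership is thus equivalent to small opinions, and it occurs at every fixed value of $\tau$.

### 5.1 Fast-leadership regime

With $d=(I-W)x$, the reduced dynamics for $\tau\to0$ is (Alutto et al., 2026a)

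$$
\dot x_i=-\frac{d_i^3+\rho x_i^2(x_i-u_i)}{\rho x_i^2+d_i^2}.
$$

On undirected networks this limit cannot produce the behavior of Section 3.

**Proposition 6.** If $W$ is symmetric, every recurrent solution of this system, in the region where its denominators are nonzero, is constant.

*Proof.* Using real cube roots, define

$$
\mathcal E(x)=\tfrac12x^\top(I-W)x+\sum_i\int_0^{x_i}\big(\rho s^2(s-u_i)\big)^{1/3}ds .
$$

The derivative $\partial_i\mathcal E=d_i+(\rho x_i^2(x_i-u_i))^{1/3}$ has the sign of $-\dot x_i$. Hence $\mathcal E$ decreases strictly along non-constant solutions. ∎

### 5.2 Slow-leadership regime

For $\tau\to\infty$, in the time $t/\tau$, the reduced dynamics is

$$
\dot y_i=\alpha(1-y_i)x_i^2-\beta y_i^3(u_i-m_i)^2,\qquad x_i=m_i+y_i(u_i-m_i), \tag{8}
$$

with $m=Wx$. It suffices to work with this system, and we may allow arbitrary $u\in\mathbb R^n$.

**Lemma 7.** Suppose that (8) has a normally attracting manifold in $(0,1)^n$ satisfying (R1) and (R2). Then, for every $\tau>0$ and all sufficiently small $\varsigma>0$, the pair $(W,\varsigma u)$ robustly realizes the target with the same accuracy. The leadership values on the resulting manifold converge to those on the given one as $\varsigma\to0$.

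*Proof.* By scaling, we may keep $u$ fixed and let $\tau\to\infty$. Scaling back then places $u$ and the manifold in the required ranges.

For frozen $y$, the opinion equation is affine with matrix $-I+(I-Y)W$. Since $\|(I-Y)W\|_\infty<1$, it converges exponentially from every initial state, uniformly for $y$ in compact subsets of $(0,1)^n$. By (N3), system (1) has a normally attracting manifold $S$ satisfying (R1) and (R2), which attracts a neighborhood independent of $\tau$.

Consider the segments joining each $(x^\circ,y^\circ)\in S$ to $(u,y^\circ)$. Solutions starting on them enter that neighborhood within a fixed time, during which $y$ moves by $O(1/\tau)$. So the segments lie in the basin. By (N1), the map $(x^\circ,y^\circ)\mapsto\Theta(u,y^\circ)$ is homotopic to the identity of the closed manifold $S$. It has degree one modulo two and is therefore onto, which proves (R3).

By (N2) and continuous dependence, the segments remain in the basin after small changes of $W$ and $u$. This gives robustness. ∎

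We next show how small oscillations of opinion produce changes of leadership of order one. An agent in (8) whose input is $m_i=u_i(1+\sqrt\rho\,v)$ obeys

$$
\dot y=\nu\Big[(1-y)\big(1+\sqrt\rho(1-y)v\big)^2-y^3v^2\Big], \tag{9}
$$

with $\nu=\alpha u_i^2$. For $\rho\ge0$, define the decreasing diffeomorphism

$$
\Upsilon_\rho:(y_\rho,1)\to(0,\infty),\qquad \Upsilon_\rho(y)=\frac{1-y}{y^3-\rho(1-y)^3}.
$$

**Lemma 8.** Append (9), without feedback, to the closed loop of Proposition 4. As $\varepsilon\to0$, suppose that $\nu/\varepsilon^8$ has a positive limit and that $\rho\to\rho_*\ge0$. Suppose that $v$ is a smooth function of $z$ with

$$
v=\sum_{\omega\in\pm\Omega'}h_\omega a_\omega+o(1)\quad\text{on }S_\varepsilon ,
$$

where $\Omega'\subset\Omega$ contains some $e_i$, $|h_\omega|=1$ and $h_{-\omega}=\bar h_\omega$. Then, for small $\varepsilon$, the extended system has a normally attracting graph over $S_\varepsilon$ on which

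$$
y=\Upsilon_{\rho_*}^{-1}(V)+o(1),\qquad V=2\sum_{\omega\in\Omega'}|a_\omega|^2 .
$$

*Proof.* The bracket in (9) converges to a polynomial $g(y,a,\bar a)$. Its mean along the rotations $e^{\mathrm i\omega t}a_\omega$ is

$$
\bar g(y,V)=1-y-V\big(y^3-\rho_*(1-y)^3\big).
$$

Divide each monomial of $g-\bar g$ by $\mathrm i$ times its frequency, and call the resulting polynomial $P$. By (5), over $S_\varepsilon$ the variable $\tilde y=y-\nu P$ satisfies

$$
\dot{\tilde y}=\nu\big(\bar g(\tilde y,V)+o(1)\big),
$$

where the error is small together with its $\tilde y$-derivative.

The quantity $V$ is bounded above and away from zero. Hence the field points into $[0,1]$ at both endpoints. Since $\partial_y\bar g\le-1$, the fibers contract at rate at least $\nu/2$, which exceeds $r_\parallel=O(\varepsilon^9)$. The invariant section theorem (Hirsch et al., 1977) states that a fiber contraction dominating the base rates has an invariant $C^1$ graph. This graph is normally attracting by (N4).

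Put $e=\tilde y-\Upsilon_{\rho_*}^{-1}(V)$. At an extremum of $e$ on the compact invariant graph, $\dot e=0$. Since $\dot V=O(\delta)=o(\nu)$, we get $\bar g=o(1)$ there. The claim follows from $|e|\le|\bar g|$. ∎

## 6. Universality of the Leadership Dynamics

### 6.1 Complete graph with equal weights

**Theorem 9.** For every target with $k=1$ and every $\eta>0$ there is $\rho_0>0$ with the following property. Let $\alpha,\beta,\tau>0$ with $\alpha/\beta<\rho_0$. For all sufficiently large $n$ there is $u\in(-1,1)^n$ such that $(\frac1n\mathbf 1\mathbf 1^\top,u)$ robustly realizes the target with accuracy $\eta$. Moreover, $y_i<\eta$ on $S$ for all $i\ge2$.

*Proof.* Apply Lemma 3 with $\psi_1=\Upsilon_0\circ\phi$, and with an accuracy smaller than $\eta$ and so fine that

$$
\Big|\Upsilon_0^{-1}\Big(2\sum_{\omega\in\Omega}|a_\omega|^2\Big)-\phi(\xi)\Big|<\frac\eta2\quad\text{on }S_0. \tag{10}
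$$

Then apply Lemma 5 with

$$
\zeta_\omega=-\frac1{6g_\omega}\quad(\omega\notin\{2f_l\}_l),\qquad
\zeta_{2f_l}=-\frac{1+4\mathrm if_l\zeta_{f_l}}{6g_{2f_l}}. \tag{11}
$$

These numbers are nonzero because each $\zeta_{f_l}$ is real.

*Step 1: the population.* Write $\rho=\varepsilon^{18}$. Consider groups $j=0,\dots,J$ with population shares $\pi_j$, and for now let $u_j,x_j,y_j$ denote values common to group $j$. All agents see the same mean opinion $m$. Averaging the second equation of (8) gives

$$
\sum_{j=0}^J\pi_jy_j(u_j-m)=0. \tag{12}
$$

Take a neutral majority, $u_0=0$. For $j\ge1$ and $\gamma$ near $\gamma^*$, set

$$
u_j=\operatorname{sgn}(\gamma_j^*)\,\frac{\lambda_j^{3/2}}{\varepsilon^{3}},\qquad
\frac{\pi_j}{\pi_0}=\frac{\varepsilon|\gamma_j|}{(1+\varepsilon^6)\sqrt{\lambda_j}},\qquad
y_j=\frac{\varepsilon^8z_j}{\lambda_j}.
$$

From now on use the time $3\alpha\varepsilon^{-8}t$. The neutral group obeys

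$$
\dot y_0=\tfrac13\varepsilon^8m^2\big[(1-y_0)^3-\varepsilon^{-18}y_0^3\big].
$$

Thus $y_0=y_\rho=\varepsilon^6/(1+\varepsilon^6)$ is invariant. For $m$ near $1$, it attracts at a rate of order $\varepsilon^2$. On this set, (8) and (12) become

$$
\dot z_j=\frac{\lambda_j}3\Big[(1-y_j)x_j^2-z_j^3\Big(1-\frac m{u_j}\Big)^2\Big],\qquad
m=\sum_{j=1}^J\gamma_jz_j\Big(1-\frac m{u_j}\Big),
$$

where $x_j=(1-y_j)m+\operatorname{sgn}(\gamma_j^*)\varepsilon^5\sqrt{\lambda_j}\,z_j$. These equations are smooth in $(\gamma,\varepsilon)$ near $(\gamma^*,0)$. At $\varepsilon=0$ they reduce to

$$
\dot z_j=\frac{\lambda_j}3(m^2-z_j^3),\qquad m=\sum_{j=1}^J\gamma_jz_j. \tag{13}
$$

*Step 2: the resonant coefficients.* Open the loop at $m=1+w$. Since $D(0)=\frac13$, we have $\sum_j\gamma_j^*=1$, so $z=\mathbf 1$ is an equilibrium with $w=\hat w=0$. Put $L_j(s)=\lambda_j/(s+\lambda_j)$. Expanding (13) gives $H=\frac23\sum_j\gamma_j^*L_j$, so $1-H$ is the function (7) and (L1) holds. At second order,

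$$
H_2(s',s'')=\sum_j\gamma_j^*L_j(s)\Big(\frac13-\frac49L_j(s')L_j(s'')\Big),\qquad s=s'+s''.
$$

At a resonance, $\sum_j\gamma_j^*L_j=\frac32$ at each of $s,s',s''$.

Suppose first that $s'\ne s''$, so that the three points are distinct and nonzero. As a function of $\lambda_j$, the product $L_j(s)L_j(s')L_j(s'')$ has simple poles, vanishes at $0$ and tends to $1$ at infinity. It is therefore a linear combination of its three factors, with coefficients that are independent of $j$ and sum to one. Consequently

$$
H_2(s',s'')=\frac12-\frac23=-\frac16 .
$$

If $s'=s''$, the identity $L_j(2s')L_j(s')^2=4L_j(2s')-3L_j(s')-s'L_j'(s')$ gives

$$
H_2(s',s')=-\frac{1+4s'D'(s')}{6}.
$$

By (11), every resonant coefficient $H_2/D'(\mathrm i\omega)$ equals $g_\omega$. This proves (L2).

A variation of $\gamma$ with zero sum preserves the equilibrium. It changes $H$ by $\tilde H=P/\prod_j(s+\lambda_j)$, where $P$ is an arbitrary real polynomial of degree less than $J$ with $P(0)=0$. To first order, the eigenvalue $\mathrm i\omega$ moves by $\tilde H(\mathrm i\omega)/D'(\mathrm i\omega)$. Since $J\ge2|\Omega|+1$, these displacements are arbitrary, which proves (L3).

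Proposition 4 now gives $\gamma(\varepsilon)$ and $S_\varepsilon$. Since $\varepsilon^2\gg\delta$, (N4) lets us restore the variable $y_0$.

*Step 3: the designated agent.* Add one agent, for now with zero population share, whose initial opinion is the equilibrium mean $m^*(\varepsilon)=1+O(\varepsilon)$. Because $\delta=\sqrt\rho$, formula (5) gives

$$
m=m^*(1+\sqrt\rho\,v),\qquad v=\sum_{\omega\in\pm\Omega}a_\omega+O(\varepsilon).
$$

In the present time scale this agent obeys (9) with $\nu=\varepsilon^8(m^*)^2/3$. Lemma 8 with $\rho_*=0$, together with (10), gives (R2). All other leadership levels are positive and $O(\varepsilon^6)$. These conclusions hold for all sufficiently small $\varepsilon$.

*Step 4: finitely many agents.* Fix such an $\varepsilon$. Choose group sizes $n_j$ with $\sum_jn_j=n-1$ and $n_j/n\to\pi_j$, and give the designated agent the share $1/n$. The subspace on which members of each group have equal leadership is invariant under (8). The field on it converges in $C^1$, as $n\to\infty$, to the one just studied. So (N2) gives the required manifold within this subspace.

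A perturbation with zero sum inside one group does not change $m$ to first order. It evolves by the derivative of the agent's own equation at fixed $m$. Along the manifold, this derivative is close to $-\lambda_j$ for $j\ge1$, and at most $-\varepsilon^2/2$ for $j=0$. For small $\varepsilon$, these rates exceed $r_\parallel=O(\varepsilon^9)$. This and the earlier restrictions on $\varepsilon$ define $\rho_0$.

By (N4), the manifold is normally attracting for all $n$ agents. Lemma 7 completes the proof. ∎

The population holds at most $J+2$ distinct initial opinions, a number determined by the target and the accuracy. The agents have identical parameters and interact only through the mean opinion.

### 6.2 Arbitrary rates

If the network may be chosen, the restriction on $\alpha/\beta$ disappears.

**Theorem 10.** Let $\alpha,\beta,\tau,\eta>0$, and let $(\mathcal M,F,\phi)$ be a target with $\phi_i>y_\rho$ for $i=1,\dots,k$. There are $n$, a row-stochastic matrix $W$ with positive entries, and $u\in(-1,1)^n$ such that $(W,u)$ robustly realizes the target with accuracy $\eta$.

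*Proof.* We first work with *generalized networks*. In these, (8) is coupled by $m=\mathsf b+Ax$, with any constant vector $\mathsf b$ and any nonnegative matrix $A$. They are well defined wherever $(I-Y)A$ has spectral radius less than one. The constants $\mathsf b_i$ let us place each agent at a chosen equilibrium and transmit only deviations from it.

*Step 1: one agent.* For $x\ne0$ and $r\ne1$, the values

$$
m=rx,\qquad y=\frac{\rho}{\rho+(1-r)^2},\qquad u=m+\frac{x-m}{y}
$$

form an equilibrium of (8). Put $q=1-y$, $\lambda=\alpha x^2+\beta(x-m)^2$ and $\varkappa=1+2qr$. Linearizing and eliminating the leadership deviation gives, for the deviations $\tilde x$ and $\tilde m$,

$$
(s+\lambda)(\tilde x-q\tilde m)=2q\lambda(\tilde m-r\tilde x).
$$

The transfer function from $m$ to $x$ is therefore

$$
G(s)=q\,\frac{s+3\lambda}{s+\varkappa\lambda},
$$

and the equilibrium is exponentially stable when $\varkappa>0$. We record three consequences.

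(a) The number $\varkappa$ takes every real value as $r$ varies, and $\lambda$ takes every positive value as $x$ varies. So the zero and the pole of $G$ can be any negative numbers.

(b) Letting $r$ decrease from $0$ toward the first zero of $\varkappa$ gives stable equilibria with $G(0)>2$ and $|G(s)|\le G(0)$ on $\operatorname{Re}s\ge0$.

(c) For fixed $u\ne0$, the equilibria lie on $(m-x)^3=\rho x^2(x-u)$. The right side is not the cube of an affine function, so a stable branch $x(m)$ is not affine. Hence some stable equilibrium has a quadratic kernel with $G_2(0,0)\ne0$.

Multiplying $u,m,x$ by $\Lambda$ replaces $G$ by $G(s/\Lambda^2)$ and $G_2$ by $\Lambda^{-1}G_2(s'/\Lambda^2,s''/\Lambda^2)$.

*Step 2: filters.* Let $E$ be a real rational function with negative real poles that is finite and positive on $[0,\infty]$. We realize it as the transfer function of a stable acyclic generalized network, using a device from RC network synthesis (Fialkow and Gerst, 1952).

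A polynomial positive on $[0,\infty)$ acquires positive coefficients after multiplication by a high power of $s+1$ (Pólya, 1928). We may thus assume that the numerator of $E$ has positive coefficients and degree $N\ge2|\Omega|$, equal to the degree of the denominator. For small $\kappa>0$, the numerator also has positive coordinates in the basis

$$
(s+\kappa)^l(1+\kappa s)^{N-l},\qquad l=0,\dots,N.
$$

By (a), each basis polynomial divided by the denominator is a positive multiple of the transfer function of a chain of $N$ agents. Parallel chains with positive output weights therefore realize $E$. Varying these weights varies the numerator freely.

Multiplying the input by $\vartheta>0$ and the output by $1/\vartheta$ preserves $E$ and multiplies the filter's quadratic kernel by $\vartheta$.

*Step 3: the loop.* Apply Lemma 3 with $\psi_i=\Upsilon_\rho\circ\phi_i$ and sufficiently fine accuracy. Take the function of Lemma 5 with $\zeta_\omega=1/g_\omega$. It is positive on $[0,\infty]$. Let $D$ be $\kappa_0$ times this function, with $\kappa_0>0$ so small that $0<D<1$ on $[0,\infty]$, and put $H=1-D$.

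Take an agent as in (c), scaled by $\Lambda$, and call it the hub. Let $w$ be its input deviation. Send its output through a filter with transfer function $H(s)/G(s/\Lambda^2)$, and let $\hat w$ be the result. The open loop has transfer function $H$, so (L1) holds. With the filter's output weights as the parameter $\gamma$, (L3) follows from $N\ge2|\Omega|$.

At a resonance $H=1$. Taking $\Lambda$ large and then $\vartheta$ small therefore makes all resonant values of $\Lambda H_2$ arbitrarily close to the nonzero real number $G_2(0,0)/G(0)$. The coefficients $H_2/D'(\mathrm i\omega)$ are then a common real multiple of $g_\omega(1+o(1))$. Rescaling $w$ and $\hat w$ removes that multiple, and (L2) follows from the last assertion of Lemma 3.

For each $i\le k$, also feed the hub's output to a filter with transfer function

$$
\prod_{\omega\in\Omega\setminus\{e_i\}}\frac{s^2+\omega^2}{(s+1)^2},
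$$

and include these filters in the state $z$. Apply Proposition 4. By (5), the output deviation of filter $i$ on $S_\varepsilon$ is $\delta(h_ia_{e_i}+\bar h_i\bar a_{e_i}+O(\varepsilon))$ for some $h_i\ne0$. Let $v_i$ be this deviation divided by $\delta|h_i|$.

Give designated agent $i$ the initial opinion $u_i=\varepsilon^4$ and the input $u_i(1+\sqrt\rho\,v_i)$. Apply Lemma 8 to each of these agents, with $\nu=\alpha\varepsilon^8$ and $\Omega'=\{e_i\}$. They do not interact, so their graphs combine into one normally attracting manifold satisfying (R1) and (R2).

Every cycle of this network passes through the hub. At equilibrium, the first-return paths of the matrix $(I-Y)A$ have total weight $H(\infty)<1$. Hence its spectral radius is less than one along the manifold for small $\varepsilon$. Fix such an $\varepsilon$.

*Step 4: reducing the row sums.* Take an equilibrium $(u_*,m_*,x_*,y_*)$ as in (b), and write $G(0)=2\Gamma$ with $\Gamma>1$. For a new large parameter $\Lambda$, call an agent with initial opinion $\Lambda u_*$ a relay. Write its variables as

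$$
m=\Lambda m_*+\tilde m,\qquad x=\Lambda x_*+\tilde x,\qquad y=y_*+\tilde y/\Lambda .
$$

Then $\tilde x$ and $\Lambda^{-2}\dot{\tilde y}$ are smooth in $(\tilde y,\tilde m,1/\Lambda)$. At $1/\Lambda=0$, they form the linear system with transfer function $G$.

Attach a chain of $L$ relays to each existing agent $j$. The first relay receives $\tilde m=x_j/2$, and each later one receives half the output deviation of its predecessor. In all the original inputs, replace $x_j$ by $\Gamma^{-L}$ times the last relay's output deviation. For large $L$, every row sum of the enlarged network is less than one.

Now let $\Lambda\to\infty$, with the original leadership variables as slow variables. The fast system is affine, and its equilibrium reproduces the original coupling. An eigenvalue with $\operatorname{Re}s\ge0$ would satisfy

$$
\det\Big(I-\big(G(s)/G(0)\big)^L(I-Y)A\Big)=0 .
$$

This is impossible by (b) and the bound on the spectral radius. The same argument at $s=\infty$ shows that the algebraic equations for the opinions are nonsingular. By (N3), the manifold persists for large $\Lambda$.

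*Step 5: removing the constants.* Add two agents with initial opinions $\pm1$ who listen only to themselves. Their leadership has the exponentially stable equilibrium $(1,1)$. After they give each other a small weight, this equilibrium persists, with leadership below one and opinions of opposite signs. Multiplying their initial opinions by a large $U$ multiplies their equilibrium opinions by $U$ and their contraction rate by $U^2$.

Every other agent has positive unused weight. For large $U$, this weight can be divided between the two new agents so that, at their equilibrium, it supplies exactly the required constant input. The matrix is now row-stochastic, and the manifold is normally attracting by (N4).

Lemma 7 gives a robust realization. A final small perturbation makes all entries of $W$ positive. ∎

Combining the two theorems with Proposition 2 answers the convergence question in general.

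**Corollary 11.** Fix $0<y_-<y_+<1$. For a suitable $u$, both conclusions of Proposition 2 hold in each of the following cases:

(i) $k=1$ and $W=\frac1n\mathbf 1\mathbf 1^\top$, for all sufficiently small $\alpha/\beta$ and then all sufficiently large $n$;

(ii) any $k$ and any $\alpha,\beta$ with $y_\rho<y_-$, for a suitable $W$ with positive entries.

In each case, a nonempty open set of initial conditions in $\Delta$ gives non-convergent solutions, which approach trajectories with a positive upper Lyapunov exponent. Since $y_\rho<1$, such a set exists on some network for every $\alpha,\beta,\tau>0$.

*Proof.* Realize the target of Proposition 2 by Theorem 9 with $\underline y=0$, or by Theorem 10 with $\underline y=y_\rho$. Robustness gives the open set. ∎

## 7. Conclusion

The feedback between conviction and social acceptance can sustain, in the approximate sense of Definition 1, any smooth flow on a closed manifold. For small $\alpha/\beta$, a large well-mixed population of identical agents suffices. For other rates, a suitable directed network does. Convergence results for this model must therefore restrict the initial conditions, or restrict the network and the rates in a way that excludes these constructions.

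The results are local: they describe open sets of initial conditions and do not show that such behavior is typical. The constructions use small opinions of both signs and evolve slowly, and we give no bound on the population size. In Theorem 10, auxiliary agents may have higher leadership than the designated ones. It remains to determine whether the torus factor can be removed, how complex the complete graph can be at a fixed $\alpha/\beta$, and how few agents are needed for chaos.
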